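\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\dc}{d_{\mathrm{coph}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Stable modules in Gaussian graphical models:\\ polynomially many observations for single linkage,\\ exponentially many for average linkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-step methods for network inference begin by clustering $p$ variables from their sample covariance matrix. We ask how many Gaussian observations a linkage needs before replacing one of them is unlikely to matter, whatever the true covariance. For the dendrogram, the answer is at most logarithmic in $p$ for single linkage, polynomial for complete linkage, and $e^{\Theta(p)}$ for average linkage. The lower bound comes from a Gaussian model in which average linkage computes the binary digits of its own sampling error, so that one observation moves an eighth of the variables between the two top clusters. Such a model must have an exponentially small eigenvalue. We also prove that single linkage, cut by any fixed likelihood penalty or by the dimension-jump slope heuristic, returns exactly the same modules on both samples except with probability $p^{O(1)}/\sqrt n$. This requires no assumption on the covariance, and it answers a question of Devijver, Gallopin and Molinier for polynomial sample sizes.
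\end{abstract}

\section{Introduction}

A statistical finding is hard to interpret if it depends on one particular observation \cite{BE,Yu}. The concern is acute in network inference, where groups of variables produced by an algorithm are read as functional modules.

Given a sample covariance matrix $S$, the Graphical Lasso \cite{FHT} maximizes $\log\det\Theta-\operatorname{tr}(S\Theta)-\lambda\|\Theta\|_1$. Its solution can be computed in two steps \cite{MH,WFS}:
\begin{enumerate}
\item[1.] cluster the variables by single linkage with similarities $|S_{jk}|$, and cut at level $\lambda$;
\item[2.] estimate a network inside each cluster.
\end{enumerate}
The clustering interpretation is due to Tan, Witten and Shojaie \cite{TWS}, who proposed using other linkages in the first step. Devijver and Gallopin \cite{DG} kept single linkage and chose the cut by the slope heuristic.

Devijver, Gallopin and Molinier \cite{DGM} argue for single linkage on grounds of stability. They prove that replacing one of $n$ Gaussian observations moves its dendrogram by at most $2p/((n-1)\sqrt\alpha)$ with probability $1-\alpha$, and they leave open the stability of the selected cut. They call complete and average linkage unstable because these are discontinuous functions of the matrix.

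Discontinuity does not settle the statistical question, however. Even when the true covariance lies on a discontinuity, $S$ typically lies at a distance of order $n^{-1/2}$ from it, and one observation moves $S$ by only about $n^{-1}$. We shall see that for fixed $p$ all these linkages are stable as $n\to\infty$. We therefore ask: \emph{how large must $n$ be, as a function of $p$, for a given linkage to be stable under every Gaussian distribution?}

Earlier work concerns other perturbations. The continuity of single linkage and the discontinuity of the others are in \cite{CM}; see \cite{AM,MP,MRR} for further deterministic results, and \cite{LHBP} for the deletion of a clustered item. The closest work comes from algorithm configuration. Balcan, Dick and Lang \cite{BDL} use the fact that $O(p^4)$ comparisons determine single and complete linkage, and note that their count becomes exponential for average linkage. Balcan, Nagarajan, Vitercik and White \cite{BNVW} obtain exponentially many trees on one instance by varying the exponent of a power-mean linkage. Average linkage is also known to simulate sequential computations \cite{BDG}. None of these results gives a lower bound on a sample size. The obstacle is that sampling noise affects every entry of $S$, which tends to destroy any finely tuned instance.

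The idea of this paper is that \textbf{averaging can cancel almost all of the sampling noise exactly, and then amplify what is left exponentially}. Linkages that only compare entries cannot do this. Our contributions are the following.
\begin{itemize}
\item For single and complete linkage, polynomially many observations stabilize both the sequence of merges and the cut selected by BIC or the slope heuristic, for every covariance (Theorem~\ref{thm:poly}).
\item For average and McQuitty linkage, exponentially many observations can be necessary (Theorem~\ref{thm:exp}). This is our main result.
\item The exponential order is sharp for average linkage, and both averaging linkages obey a bound that is polynomial in $p$ and in the inverse of the smallest eigenvalue (Theorem~\ref{thm:upper}).
\end{itemize}

Section~\ref{sec:poly} treats single and complete linkage, and Section~\ref{sec:exp} the averaging linkages. Section~\ref{sec:compare} compares the resulting sample sizes, and Section~\ref{sec:disc} discusses the limits of the results.

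\section{Theoretical results for single and complete linkage}\label{sec:poly}

Let $n,p\ge2$, and let $\mathbf y_1,\dots,\mathbf y_n,\tilde{\mathbf y}_n$ be independent with law $\mathcal N_p(0,\Sigma)$. Here $\Sigma$ is a correlation matrix, possibly singular. Put
\[
S=\frac1n\sum_{i=1}^n\mathbf y_i\mathbf y_i^\top,\qquad
\tilde S=S+\frac1n\big(\tilde{\mathbf y}_n\tilde{\mathbf y}_n^\top-\mathbf y_n\mathbf y_n^\top\big).
\]
Up to the factor $n/(n-1)$, this is the setting of \cite[Proposition 3 and Theorem 1]{DGM}. A tilde always refers to the second sample. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

\begin{defi}
Given real similarities $s(j,k)$, hierarchical clustering starts from singletons and repeatedly merges the two most similar clusters. Ties are broken by a fixed order on pairs of sets. After $A$ and $B$ merge, their similarity to a third cluster $D$ is obtained from $s(A,D)$ and $s(B,D)$ as
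\begin{itemize}
\item the maximum, for single linkage (SL);
\item the minimum, for complete linkage (CL);
\item the mean with weights proportional to $|A|$ and $|B|$, for average linkage (AL);
\item the unweighted mean, for McQuitty linkage (ML).
\end{itemize}
The \emph{merge sequence} is $\HH=(P_p,\dots,P_1)$, where $P_K$ is the partition with $K$ clusters. The \emph{height} $u(j,k)$ is one minus the similarity of the merge that joins $j$ and $k$.
\end{defi}

Unless stated otherwise, $s(j,k)=|S_{jk}|$. As in \cite{DGM}, the two dendrograms are compared through $\dc=\max_{j\ne k}|u(j,k)-\tilde u(j,k)|$. For AL and ML, induction gives
\begin{equation}\label{eq:weights}
s(A,B)=\sum_{j\in A}\sum_{k\in B}w_A(j)\,w_B(k)\,s(j,k),
\end{equation}
where $w_A$ is a probability vector on $A$. It is uniform for AL. For ML, $w_A(j)=2^{-l}$, where $l$ is the depth of $j$ in the tree that formed $A$. For all four linkages,
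\begin{equation}\label{eq:same}
\HH=\tilde\HH\quad\Longrightarrow\quad \dc\le\|S-\tilde S\|_{\max}.
\end{equation}
A union bound on the $2p$ coordinates of $\mathbf y_n$ and $\tilde{\mathbf y}_n$ shows that, for $0<\alpha<1$,
\begin{equation}\label{eq:max}
\PP\big(\|S-\tilde S\|_{\max}>4\log(4p/\alpha)/n\big)\le\alpha .
\end{equation}

We first reduce stability to counting changes along a circle. Let $Z,Z'$ be independent $n\times p$ matrices of independent standard normal variables, and set
\[
Z(\theta)=Z\cos\theta+Z'\sin\theta,\qquad S(\theta)=\frac1n\Sigma^{1/2}Z(\theta)^\top Z(\theta)\Sigma^{1/2}.
\]
The entries of $S(\theta)$ are quadratic forms in $(\cos\theta,\sin\theta)$, so we take $\theta$ modulo $\pi$. A nonzero form of degree $d$ has at most $d$ zeros modulo $\pi$. The last step of the next proof is Kane's rotation argument \cite{Kane}.

\begin{prop}\label{prop:circle}
Let $F$ be a measurable function with finitely many values. Suppose that, almost surely, $\theta\mapsto F(S(\theta))$ is locally constant outside a set of at most $N$ points modulo $\pi$. Then $\PP(F(S)\ne F(\tilde S))\le N/\sqrt n$.
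\end{prop}

\begin{proof}
Realize $S$ as $S(0)$, and let $\tilde Z$ be $Z$ with its last row resampled. Encode the values of $F$ by orthonormal vectors. This gives a function $f(Z)$ of norm one, which we expand in orthonormal Hermite polynomials as $f=\sum_{\mathbf k}f_{\mathbf k}H_{\mathbf k}$, with $\mathbf k\in\mathbb N^{n\times p}$. The probability to be bounded is $1-\EE\langle f(Z),f(\tilde Z)\rangle$. It equals the sum of $\|f_{\mathbf k}\|^2$ over those $\mathbf k$ whose last row is nonzero.

The function $f$ is symmetric in the rows, and $\mathbf k$ has at most $\min(n,|\mathbf k|)$ nonzero rows, where $|\mathbf k|$ is the total degree. Averaging over the resampled row gives
\[
\PP(F(S)\ne F(\tilde S))\le\sum_{\mathbf k}\min(1,|\mathbf k|/n)\|f_{\mathbf k}\|^2
\le\frac1{1-e^{-1}}\sum_{\mathbf k}\big(1-e^{-|\mathbf k|/n}\big)\|f_{\mathbf k}\|^2 .
\]
Let $\tau\in(0,\pi/2)$ satisfy $\cos\tau=e^{-1/n}$. Since $\cos\tau\le e^{-\tau^2/2}$, we have $\tau\le\sqrt{2/n}$. By Mehler's formula, the last sum equals $\PP\big(F(S(\theta))\ne F(S(\theta+\tau))\big)$ for every $\theta$. For uniform $\theta$, the arc $[\theta,\theta+\tau]$ contains an exceptional point with probability at most $N\tau/\pi$. Finally, $\sqrt2<\pi(1-e^{-1})$.
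\end{proof}

We now describe how the cut is selected. Call $K$ \emph{admissible} if the principal submatrix $S_B$ is nonsingular for every $B\in P_K$. The block-diagonal model defined by $P_K$ then has maximized log-likelihood (up to a constant) and dimension
\[
\ell_K=-\frac n2\sum_{B\in P_K}\log\det S_B,\qquad D_K=\sum_{B\in P_K}\binom{|B|}2 .
\]

\begin{defi}
A selection rule $\hat K$ has \emph{complexity at most $m$} if, once the merge sequence and the admissible set are given, $\hat K$ is determined by the signs, in $\{-,0,+\}$, of a fixed list of affine functions of the admissible $\ell_K$, having at most $m$ nonzero linear coefficients in total.
\end{defi}

The following rules are covered.
\begin{itemize}
\item A fixed number of clusters has $m=0$.
\item Maximizing $\ell_K-\operatorname{pen}(P_K)$ has $m\le p^2$, for any deterministic penalty. This includes BIC.
\item The slope heuristic \cite{BM,BMM} maximizes $\ell_K-2\hat\kappa D_K$. Suppose that $\hat\kappa$ is the least squares slope of $\ell_K$ against $D_K$ over a prescribed collection of the largest admissible models. Then $\hat\kappa$ is linear in the $\ell_K$, so $m\le p^3$.
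\item In the dimension-jump version, $\hat\kappa$ is the location of the largest jump in the dimension of the maximizer of $\ell_K-\kappa D_K$, as $\kappa\ge0$ varies. This maximizer is determined by the position of $\kappa$ among the slopes $\kappa_{KK'}=(\ell_K-\ell_{K'})/(D_K-D_{K'})$. Hence $\hat K$ is determined by the signs of all $\kappa_{KK'}$, $\kappa_{KK'}-\kappa_{JJ'}$ and $\kappa_{KK'}-2\kappa_{JJ'}$, and $m\le2p^4$.
\end{itemize}

\begin{theorem}\label{thm:poly}
Consider SL or CL, followed by a selection rule of complexity at most $m$. For every $\Sigma$,
\[
\PP\big((\HH,\hat K)\text{ differs between the two samples}\big)\le\frac{p^4(1+3pm)}{\sqrt n}.
\]
In particular, the selected modules change with probability at most $4p^7/\sqrt n$ for any fixed penalty, and at most $7p^9/\sqrt n$ for both versions of the slope heuristic above. The same bounds hold if the similarities are the absolute sample correlations.
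\end{theorem}

\begin{proof}
We may assume $n\ge2p$, since otherwise the bound exceeds one. Then $[Z\ Z']$ almost surely has rank $2p$, so $Z(\theta)$ has rank $p$ for every $\theta$. Thus $\det S_B(\theta)$ is everywhere positive if $\Sigma_B$ is nonsingular, and identically zero otherwise.

For SL and CL, the merge sequence depends only on the order of the similarities, including ties. That order is given by the signs of the forms $S_{jk}^2-S_{j'k'}^2$. For correlations, it is given by the signs of $S_{jk}^2S_{j'j'}S_{k'k'}-S_{j'k'}^2S_{jj}S_{kk}$. With $q=\binom p2$, there are $\binom q2$ such forms, of degree at most $8$ in $(\cos\theta,\sin\theta)$. Remove $\pi/2$ and the zeros of the forms that do not vanish identically. This leaves at most $8\binom q2+1\le p^4$ arcs. On each arc the merge sequence is constant, and hence so are the admissible set and the list of affine functions.

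Fix an arc and put $x=\tan\theta$. For admissible $K$,
\[
\ell_K=-\frac n2\big(\log Q_K(x)-p\log(1+x^2)\big),
\]
where $Q_K$ is a positive polynomial of degree at most $2p$. Let $\phi$ be an affine function involving $r\ge1$ of the $\ell_K$. Multiplying $d\phi/dx$ by $1+x^2$ and by the $r$ polynomials $Q_K$ gives a polynomial of degree at most $2pr+1$. By Rolle's theorem, $\phi$ is either constant or has at most $2pr+2\le3pr$ zeros on the arc. So $\hat K$ is locally constant outside at most $3pm$ points of each arc. Apply Proposition~\ref{prop:circle} with $N=p^4(1+3pm)$.
\end{proof}

By \eqref{eq:same}, complete linkage therefore satisfies the same bound on $\dc$ as single linkage, with an additional failure probability of at most $p^4/\sqrt n$.

\section{Theoretical results for average and McQuitty linkage}\label{sec:exp}

Throughout this section the linkage is AL or ML. By \eqref{eq:weights}, both commute with increasing affine transformations of the similarities, so negative similarities are harmless.

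\subsection{Reading binary digits}

For $t\in[-1,1]$, define signed digits recursively by $\sigma_k(t)=\sign\big(t-\sum_{j<k}\sigma_j(t)2^{-j}\big)$, with $\sign0=1$. By induction,
\begin{equation}\label{eq:digits}
\Big|t-\sum_{j\le k}\sigma_j(t)2^{-j}\Big|\le2^{-k}.
\end{equation}

We build a line of matrices $M^t$ on which the linkage outputs these digits. Two clusters will share out successive pairs of items, a layout similar to the lower bound of \cite{BNVW}. Here the linkage is fixed, and it will be essential that $M^t$ has bounded rank.

Let $L\ge1$. Let $V$ consist of two sets $A_0,B_0$ of $L$ items each, together with $2L$ further items $k^+,k^-$, for $1\le k\le L$. Put
\[
b_k=\begin{cases}1/(L+k)&\text{for AL},\\ 1/2&\text{for ML},\end{cases}
\qquad \omega_k=\prod_{j\le k}(1-b_j),\qquad \zeta_k=\frac{2^{-k}\omega_k}{b_k},\qquad\delta=2^{-8L},
\]
with $\omega_0=1$. Suppose that $A_0$ or $B_0$ absorbs $k$ items one at a time. In \eqref{eq:weights}, the original set then has total weight $\omega_k$, and the $j$th absorbed item has weight $\omega_kb_j/\omega_j$. For both linkages,
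\[
b_k\ge1/(2L),\qquad\omega_k\ge2^{-L},\qquad4^{-L}\le\zeta_k\le L.
\]
Define five vectors in $\mathbb R^V$ by
\[
\begin{array}{c|ccccc}
&f&f'&v&a&z\\\hline
i\in A_0&1&0&0&1&0\\
i\in B_0&-1&0&-1/(4L)&0&0\\
i=k^\pm&0&\pm\mathbf 1_{\{k=L\}}&-k&0&\pm\zeta_k
\end{array}
\]
and set
\begin{equation}\label{eq:line}
M^t_{ij}=f_if_j+f'_if'_j+\delta(v_i+v_j)+\delta^2\big[t(a_iz_j+z_ia_j)-z_iz_j\big].
\end{equation}

\begin{prop}\label{prop:digits}
Let $t\in[-1,1]$ be at distance at least $4^{-L}$ from $2^{-L}\mathbb Z$, and suppose that $|s(i,j)-M^t_{ij}|\le\delta^3$ for all $i\ne j$. Then the partition of $V$ into two clusters is
\[
A_0\cup\{k^{\sigma_k(t)}:k\le L\},\qquad B_0\cup\{k^{-\sigma_k(t)}:k\le L\}.
\]
The last merge has similarity at most $-3/16$, and every earlier merge has similarity at least $-1/16$.
\end{prop}

\begin{proof}
Define the \emph{score} of two clusters to be the average \eqref{eq:weights} of the first three terms of \eqref{eq:line}. The bracket in \eqref{eq:line} is at most $L^2$ in absolute value. So score and similarity differ by at most
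\begin{equation}\label{eq:err}
\delta^2L^2+\delta^3<\tfrac12\,2^{-3L}\delta .
\end{equation}

Similarities inside $A_0$ and inside $B_0$ exceed $1/2$, and all others are below $1/2$. These two clusters therefore form first. Their internal trees play no further role, since the five vectors are constant on each of them.

Write $\sigma_j=\sigma_j(t)$, $A_k=A_0\cup\{j^{\sigma_j}:j\le k\}$ and $B_k=B_0\cup\{j^{-\sigma_j}:j\le k\}$, with items absorbed in increasing order. We show that the next clusters to form are $A_1,B_1,A_2,B_2,\dots$. Let $m_k$ be the weighted mean of $v$ on $A_k$. Then $m_k\ge-k$, and the mean on $B_k$ is $m'_k=m_k-\omega_k/(4L)$. Since $m_{k-1}-m_k=b_k(m_{k-1}+k)\ge1/(2L)$, we have
\begin{equation}\label{eq:turns}
m_{k-1}-m'_{k-1}\ge2^{-3L},\qquad m'_{k-1}-m_k\ge\frac1{4L}\ge2^{-3L}.
\end{equation}

Suppose that the current clusters are $A_{k-1}$, $B_{k-1}$ and the singletons $j^\pm$ with $j\ge k$. The two pairs $(A_{k-1},k^\pm)$ have score $\delta(m_{k-1}-k)\ge-2L\delta$. The competing scores are
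\begin{itemize}
\item $\delta(m_{k-1}-j)$ for $(A_{k-1},j^\pm)$ with $j>k$;
\item $\delta(m'_{k-1}-j)$ for $(B_{k-1},j^\pm)$ with $j\ge k$;
\item at most $-2k\delta$ for two singletons;
\item at most $-4^{-L}$ for the two large clusters, because of $f$.
\end{itemize}
Each is smaller by at least $2^{-3L}\delta$. By \eqref{eq:err}, $A_{k-1}$ therefore absorbs $k^+$ or $k^-$.

On $A_{k-1}$, the mean of $a$ is $\omega_{k-1}$, the mean of $z$ is $\omega_{k-1}\sum_{j<k}\sigma_j2^{-j}$, and $f'$ vanishes. Up to an error of at most $2\delta^3$, the difference $s(A_{k-1},k^+)-s(A_{k-1},k^-)$ thus equals
\[
2\delta^2\zeta_k\,\omega_{k-1}\Big(t-\sum_{j<k}\sigma_j2^{-j}\Big).
\]
This has absolute value at least $2\delta^22^{-5L}>2\delta^3$. So the absorbed item is $k^{\sigma_k}$.

Now the pair $(B_{k-1},k^{-\sigma_k})$ has score $\delta(m'_{k-1}-k)\ge-2L\delta$. Pairing $B_{k-1}$ with another singleton lowers the score by at least $\delta$. A pair consisting of $A_k$ and a singleton, or of two singletons, scores at most $\delta(m_k-k)$. The two large clusters still score at most $-4^{-L}$. By \eqref{eq:err} and \eqref{eq:turns}, $B_k$ forms next. This completes the induction.

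All these merges have similarity at least $-2L\delta-\delta\ge-1/16$. The last pair $(A_L,B_L)$ has score at most $-\omega_L^2-b_L^2$. This is at most $-1/4$, since $\omega_L=1/2$ for AL and $b_L=1/2$ for ML. By \eqref{eq:err}, its similarity is at most $-3/16$.
\end{proof}

\subsection{Confining the sampling noise to a line}

Proposition~\ref{prop:digits} tolerates only exponentially small errors, whereas every entry of $S$ fluctuates on the scale $n^{-1/2}$. We resolve this by representing each item by a group of variables. The groups are designed so that, after averaging, the noise only shifts the similarities, rescales them, and moves $t$.

\begin{prop}\label{prop:realize}
There are absolute constants $c_0,C_0>0$ with the following property. Let $V$ be a finite set and let $0<\epsilon\le1$. Let $M^t$ be an affine family of $V\times V$ matrices such that
\[
M^\nu_{ij}=\sum_{r=1}^4\big(x^{\nu r}_iy^{\nu r}_j+y^{\nu r}_ix^{\nu r}_j\big)\quad\text{for }\nu=\pm1,\qquad x^{\nu r},y^{\nu r}\in[-1,1]^V .
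\]
Then there is a correlation matrix $\Sigma\succeq c_0\epsilon^2I$ on $p=256|V|$ variables, divided into groups $(G_i)_{i\in V}$ of size $256$, with the following property. For every $n$, the two samples can be constructed together with events $E,\tilde E$ and random variables $t,\tilde t$ such that:
\begin{enumerate}
\item[(i)] $\PP(E^c)\le C_0p^2e^{-c_0n}$.
\item[(ii)] On $E$, we have $|t|\le1$ and the linkage applied to $S$ first forms the groups $G_i$. There are random numbers $\gamma$ and $\Lambda\ge c_0$ such that
$|s(G_i,G_j)-\gamma-\Lambda M^t_{ij}|\le\Lambda\epsilon$ for all $i\ne j$.
\item[(iii)] Conditionally on $\tilde t$, the law of $t$ restricted to $E$ has a density bounded by $n$.
\end{enumerate}
The same statements hold with the two samples exchanged.
\end{prop}

\begin{proof}
Every variable below is a fixed linear combination of independent standard normal variables, which are drawn afresh for each observation. For two such variables, $\langle X,X'\rangle$ denotes the mean of $XX'$ over the first sample, and $\|X\|^2=\langle X,X\rangle$.

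\medskip\noindent\textbf{Atoms.}
Let $g,U_1,U_1',U_{-1},U_{-1}'$ be independent standard normal variables. Put $h_0=1/200$ and $R^2=1+h_0$. For $\nu=\pm1$ and $q\in\mathbb Z/48\mathbb Z$, define
\[
W_{\nu,q}=g+R\Big(U_\nu\cos\frac{\pi q}{24}+U'_\nu\sin\frac{\pi q}{24}\Big).
\]
For $i\in V$, define coefficients $\beta_i^\nu(q)\in[1/2,3/2]$, depending only on $q$ modulo $16$, by
\[
\beta_i^\nu(r)=1+\tfrac12x_i^{\nu r},\quad
\beta_i^\nu(r+4)=1-\tfrac12x_i^{\nu r},\quad
\beta_i^\nu(r+8)=1+\tfrac12y_i^{\nu r},\quad
\beta_i^\nu(r+12)=1-\tfrac12y_i^{\nu r}
\]
for $1\le r\le4$. The \emph{atoms} of $i$ are the $96$ variables $\beta_i^\nu(q)W_{\nu,q}$ together with $32$ copies of $g$. Enumerate them as $X_{i\alpha}$, with $\alpha\in\{0,1\}^7$. Each has variance less than $5$. Since $W_{\nu,q}+W_{\nu,q+16}+W_{\nu,q+32}=3g$, we have
\begin{equation}\label{eq:sum}
\sum_\alpha X_{i\alpha}=128\,g\qquad\text{for every }i.
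\end{equation}

Next, $\Cov(W_{\nu,q},W_{\nu,q'})=1+R^2\cos(\pi(q-q')/24)$. Because $R^2\cos(\pi/24)<1<R^2$, this is negative if $q'=q+24$ and positive otherwise. All the other covariances among $g$ and the $W_{\nu,q}$ equal $1$. So the covariances of atoms are bounded away from zero by an absolute constant, and only antipodal pairs have negative covariance.

Put
\[
h_\nu=\tfrac12R^2\big(\|U_\nu\|^2+\|U'_\nu\|^2\big)-\|g\|^2 .
\]
We have $\langle W_{\nu,q},W_{\nu,q+24}\rangle=\|g\|^2-\|W_{\nu,q}-g\|^2$. The sum of this quantity over $q$, $q+16$ and $q+32$ is $-3h_\nu$, whatever $q$ is. Using \eqref{eq:sum} and $24\equiv8\pmod{16}$, we obtain the exact identity
\begin{align}
\sum_{\alpha,\alpha'}\sign\big(\Cov(X_{i\alpha},X_{j\alpha'})\big)\langle X_{i\alpha},X_{j\alpha'}\rangle
&=128^2\|g\|^2+6\sum_{\nu=\pm1}h_\nu\sum_{q=1}^{16}\beta^\nu_i(q)\beta^\nu_j(q+8)\notag\\
&=128^2\|g\|^2+\sum_{\nu=\pm1}h_\nu\big(96+3M^\nu_{ij}\big).\label{eq:identity}
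\end{align}
For the second line, note that the four classes $r,r+4,r+8,r+12$ contribute $4+\frac12(x_i^{\nu r}y_j^{\nu r}+y_i^{\nu r}x_j^{\nu r})$ to the inner sum.

\medskip\noindent\textbf{Variables.}
Attach a new independent standard normal variable to each pair formed by an element of $V$ and a binary word of length at most $7$. Let $T_{i\alpha}$ be $8^{-1/2}$ times the sum of the variables attached to $i$ and to the eight prefixes of $\alpha$. Then $\Cov(T_{i\alpha},T_{i\alpha'})=(1+l)/8$, where $l$ is the length of the longest common prefix of $\alpha$ and $\alpha'$. Different values of $i$ give independent variables. With $\eta=1/20$, put
\[
Y^0_{i,\alpha,\xi}=\sqrt{1-\eta^2\Var X_{i\alpha}}\;T_{i\alpha}+\xi\eta X_{i\alpha},\qquad\xi=\pm1 .
\]
The group $G_i$ consists of the indices $(i,\alpha,\xi)$. Let $\Sigma^0$ and $S^0$ be the population and sample covariance matrices of $Y^0$. The diagonal of $\Sigma^0$ equals $1$, and each of its entries is within $1/40$ of the corresponding covariance of the $T_{i\alpha}$. Entries between different groups equal $\xi\xi'\eta^2\Cov(X_{i\alpha},X_{j\alpha'})$, so their absolute values are at least some absolute constant $c_1>0$.

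Set $\Lambda_0=3\eta^2h_0/128^2$ and $\mu=(\Lambda_0\epsilon/8)^2$. The observed vector is $\sqrt{1-\mu}\,Y^0+\sqrt\mu\,\Xi$, where $\Xi\sim\mathcal N_p(0,I)$ is independent of everything else. Its covariance is a correlation matrix $\Sigma\succeq\mu I$. Let $E$ be the event that
\[
\|S^0-\Sigma^0\|_{\max}\le\min(c_1/2,\,1/80),\qquad\max_j\|\Xi_j\|^2\le2,\qquad h_1,h_{-1}\in[h_0/2,\,2h_0].
\]
Since $\EE h_\nu=h_0$, Bernstein's inequality and a union bound give (i). On $E$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:smooth}
\|S-S^0\|_{\max}\le8\sqrt\mu=\Lambda_0\epsilon\le1/80 .
\end{equation}

\medskip\noindent\textbf{Formation of the groups.}
On $E$, every similarity is within $1/20$ of the corresponding covariance of the $T_{i\alpha}$, and these covariances are multiples of $1/8$. By \eqref{eq:weights}, the linkage first joins the two variables with the same $(i,\alpha)$. It then joins clusters with the same $i$ and a common prefix of length $6$, then $5$, and so on down to $0$. Thus every $G_i$ forms, through a perfect binary tree, before any two groups meet. Its weights are uniform for both linkages.

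\medskip\noindent\textbf{Similarities between groups.}
Let $i\ne j$. On $E$, the entries of $S^0$ between $G_i$ and $G_j$ have the same signs as those of $\Sigma^0$. Hence
\begin{align*}
\frac14\sum_{\xi,\xi'}\big|\langle Y^0_{i,\alpha,\xi},Y^0_{j,\alpha',\xi'}\rangle\big|
&=\sign\big(\Cov(X_{i\alpha},X_{j\alpha'})\big)\,\frac14\sum_{\xi,\xi'}\xi\xi'\langle Y^0_{i,\alpha,\xi},Y^0_{j,\alpha',\xi'}\rangle\\
&=\eta^2\sign\big(\Cov(X_{i\alpha},X_{j\alpha'})\big)\langle X_{i\alpha},X_{j\alpha'}\rangle .
\end{align*}
Every term involving the variables $T$ has cancelled. By \eqref{eq:identity}, the mean of $|S^0|$ over $G_i\times G_j$ is exactly $\gamma+\Lambda M^t_{ij}$, where $\gamma$ does not depend on $(i,j)$ and
\[
\Lambda=\frac{3\eta^2(h_1+h_{-1})}{128^2}\ge\Lambda_0,\qquad t=\frac{h_1-h_{-1}}{h_1+h_{-1}}\in[-1,1].
\]
Together with \eqref{eq:smooth}, this proves (ii). Outside $E$ we define $t$ by the same formula, which makes sense almost surely.

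\medskip\noindent\textbf{Density of $t$.}
Condition on all the underlying normal variables of both samples, except the values of $U_1,U_1'$ in the last observation of the first sample. This fixes $\tilde t$ and $h_{-1}$. The variable $h_1$ is then a constant plus $R^2/n$ times a standard exponential variable, so its density is at most $n$. When $h_1,h_{-1}\in[h_0/2,2h_0]$,
\[
\frac{\partial t}{\partial h_1}=\frac{2h_{-1}}{(h_1+h_{-1})^2}\ge\frac1{16h_0}\ge1 .
\]
This proves (iii). The construction is symmetric in the two samples.
\end{proof}

\subsection{Instability up to exponential sample sizes}

Combining the two propositions gives our main result. The matrix $\Sigma$ in it does not depend on $n$.

\begin{theorem}\label{thm:exp}
Consider AL or ML, and let $p$ be a multiple of $1024$. There is a correlation matrix $\Sigma\succeq e^{-Cp}I$ such that, for every $n$, both of the following hold with probability at least
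\[
1-Cp^2e^{-cn}-10\,n\,e^{-p/8192}.
\]
\begin{enumerate}
\item[(a)] The two-cluster partitions $P_2$ and $\tilde P_2$ disagree on at least $p/8$ variables, however their clusters are matched.
\item[(b)] $\dc\ge c$.
\end{enumerate}
In particular, for a suitable constant $C'$, this probability tends to one as $p\to\infty$, uniformly over $C'\log p\le n\le e^{p/10^4}$.
\end{theorem}

\begin{proof}
Let $L=p/1024$. The family \eqref{eq:line} satisfies the hypothesis of Proposition~\ref{prop:realize}, with the four pairs of vectors
\[
(f,f/2),\qquad(f',f'/2),\qquad(\delta v,\mathbf 1),\qquad\big(\delta z,\ \delta(\nu a-z/2)\big).
\]
Apply that proposition with $\epsilon=\delta^3$. Then $\Sigma\succeq c_0\delta^6I\succeq e^{-Cp}I$.

The points of $[-1,1]$ at distance less than $4^{-L}$ from $2^{-L}\mathbb Z$ form a set of length at most $4\cdot2^{-L}$. By \eqref{eq:digits}, the points with a given string of first $L$ digits form a set of length at most $2^{1-L}$. By Hoeffding's inequality, at most $2^Le^{-L/8}$ strings differ from a given one in at most $L/4$ places. Parts (i) and (iii) of Proposition~\ref{prop:realize} now show that, except with probability at most
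\[
2C_0p^2e^{-c_0n}+8n2^{-L}+2ne^{-L/8},
\]
the following all hold: $E$ and $\tilde E$ occur, both $t$ and $\tilde t$ satisfy the hypothesis of Proposition~\ref{prop:digits}, and $\sigma_k(t)\ne\sigma_k(\tilde t)$ for at least $L/4$ indices $k\le L$.

The groups have equal sizes. So, once they have formed, the linkage acts on them as it would on single items, and Proposition~\ref{prop:digits} applies to the similarities $(s(G_i,G_j)-\gamma)/\Lambda$. The same is true for the second sample. Each differing digit makes two groups change sides, which moves at least $512\cdot L/4=p/8$ variables in total. The $p/2$ variables representing $A_0$ and $B_0$ keep their sides, so the opposite matching also has at least $p/8$ disagreements. This proves (a).

Take a differing digit $k$. Choose a variable $j_0$ in a group of $A_0$, a variable $j_1$ in the group of $k^{\sigma_k(t)}$, and a variable $j_2$ in the group of $k^{-\sigma_k(t)}$. The last assertion of Proposition~\ref{prop:digits} gives
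\[
u(j_0,j_2)-u(j_0,j_1)\ge c_0/8,\qquad\tilde u(j_0,j_1)-\tilde u(j_0,j_2)\ge c_0/8 .
\]
Adding these inequalities yields $2\dc\ge c_0/4$, which proves (b).
\end{proof}

\subsection{Upper bounds}

The next theorem shows that the exponential order in Theorem~\ref{thm:exp} is sharp for AL, and that an exponentially small eigenvalue is unavoidable. Part (b) uses an isolation argument in the style of \cite{BV}.

\begin{theorem}\label{thm:upper}
Consider AL or ML.
\begin{enumerate}
\item[(a)] For every $\Sigma$, we have $\PP(\HH\ne\tilde\HH)\le p^2Q^2/\sqrt n$, where $Q=3^p$ for AL and $Q=(2p+1)^p$ for ML.
\item[(b)] If $\Sigma\succeq\mu I$ with $\mu>0$, then $\PP(\HH\ne\tilde\HH)\le9p^3\log(4pn)/(\mu\sqrt n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) At most $Q$ expressions \eqref{eq:weights} can occur. Indeed, each variable lies in $A$, in $B$ or in neither, and for ML its weight is one of $p$ powers of two. Cut the circle into at most $p^2$ arcs on which the off-diagonal entries of $S(\theta)$ have constant signs. On each arc the expressions \eqref{eq:weights} are quadratic forms, so any two of them either coincide or agree at no more than two points. Apply Proposition~\ref{prop:circle} with $N=p^2(1+Q(Q-1))\le p^2Q^2$.

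(b) Since $\mu\le1$, we may assume $n\ge2p+6$. Put $\Theta=\Sigma^{-1}$. On positive definite matrices, $S$ has density proportional to $(\det S)^{(n-p-1)/2}\exp(-n\operatorname{tr}(\Theta S)/2)$. For $j\ne k$, the logarithmic derivative of this density in $S_{jk}$ is
\[
\psi_{jk}=(n-p-1)(S^{-1})_{jk}-n\Theta_{jk}.
\]
The first two moments of the inverse Wishart distribution \cite{vR} give $\EE\psi_{jk}=0$ and
\[
\EE\psi_{jk}^2=n^2\,\frac{(n-p+1)\Theta_{jk}^2+(n-p-1)\Theta_{jj}\Theta_{kk}}{(n-p)(n-p-3)}\le\frac{4n}{\mu^2}.
\]
The conditional density $\rho$ of $S_{jk}$ given the other entries is continuously differentiable with compact support, so $2\sup\rho\le\int|\rho'|$. Let $\varphi_{jk}$ be the supremum of the conditional density of $|S_{jk}|$. Then $\EE\varphi_{jk}\le\EE|\psi_{jk}|\le2\sqrt n/\mu$.

Fix $d>0$. Say that two current clusters form a \emph{near tie} at step $q$ if they are not merged at that step, but their similarity is within $d$ of that of the merged pair. For $j<k$, set $J_{qjk}=w_A(j)w_B(k)$ if the clusters $A\ni j$ and $B\ni k$ are distinct and form a near tie at step $q$. Otherwise set $J_{qjk}=0$. If any near tie occurs, then $\sum_{q,j,k}J_{qjk}\ge1$.

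Fix all entries except $S_{jk}=S_{kj}$, and consider the values of this entry for which $j$ and $k$ are still separated after step $q$. For all these values, the first $q$ merges and their similarities are the same. This follows by induction: each merge is the best among the pairs that do not join $j$ to $k$, and the similarities of those pairs do not involve $S_{jk}$. So $J_{qjk}$ has only one possible nonzero value $w$. By \eqref{eq:weights}, it takes that value only when $|S_{jk}|$ lies in a fixed interval of length $d/w$. Hence $\EE J_{qjk}\le d\,\EE\varphi_{jk}$, and a near tie occurs with probability at most $p^3d\sqrt n/\mu$.

If there is no near tie and $\|S-\tilde S\|_{\max}\le d/2$, then $\HH=\tilde\HH$ by induction on the steps. Take $d=8\log(4pn)/n$ and apply \eqref{eq:max} with $\alpha=1/n$.
\end{proof}

\section{Stability of the dendrogram: how many observations?}\label{sec:compare}

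We can now answer the question of the introduction in the metric of \cite{DGM}. Fix a tolerance $\varepsilon>0$ smaller than both $0.3$ and the constant in Theorem~\ref{thm:exp}(b). Let $N(p,\mu)$ be the least $n_0$ such that $\PP(\dc\ge\varepsilon)\le1/2$ for all $n\ge n_0$ and all correlation matrices $\Sigma\succeq\mu I$ on at most $p$ variables. Write $N(p)=N(p,0)$.

\begin{theorem}\label{thm:compare}
For all large $p$, with constants depending only on $\varepsilon$,
\[
N_{\rm SL}(p)\le C\log p,\qquad cp\le N_{\rm CL}(p)\le Cp^8,\qquad e^{cp}\le N_{\rm AL}(p)\le e^{Cp},
\]
and $e^{cp}\le N_{\rm ML}(p)\le e^{Cp\log p}$. For AL and ML, and $e^{-p}\le\mu\le c$, we also have
\[
\mu^{-c}\le N(p,\mu)\le(p/\mu)^C .
\]
\end{theorem}

\begin{proof}
For SL, the inequality $\dc\le\|S-\tilde S\|_{\max}$ always holds; see \cite{CM} or \cite[Proposition 2]{DGM}. The first bound is therefore immediate from \eqref{eq:max}. The other upper bounds follow from \eqref{eq:same}, \eqref{eq:max} and Theorems~\ref{thm:poly} and~\ref{thm:upper}.

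The lower bounds for AL and ML follow from Theorem~\ref{thm:exp}. We apply it with the largest multiple $p'\le p$ of $1024$ for which its eigenvalue bound is at least $\mu$. This $p'$ is of order $p$ when $\mu=0$, and of order $\log(1/\mu)$ in the stated range of $\mu$.

For CL, let $n=\lfloor p/12\rfloor$. Take $4n$ independent blocks of three variables, each with $\Sigma_{12}=\Sigma_{13}=1/2$ and $\Sigma_{23}=0$. In each block the indicator of $|S_{12}|>|S_{13}|$ has variance $1/4$. By the Efron--Stein inequality, it differs between the two samples with probability at least $1/(2n)$. Hence it differs in some block with probability at least $1-e^{-2}$. With probability tending to one, both $S$ and $\tilde S$ are entrywise within $0.1$ of $\Sigma$. In that case the first variable of each block joins its more similar neighbor at height at most $0.6$, and the other neighbor at height at least $0.9$. A differing indicator then forces $\dc\ge0.3$.
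\end{proof}

\section{Discussion and conclusion}\label{sec:disc}

Under Gaussian sampling, the discontinuous linkages fall into two very different classes. Complete linkage becomes stable after polynomially many observations, while average and McQuitty linkage can remain unstable for exponentially many. The advantage of single linkage over the averaging linkages also survives the passage from dendrograms to modules, although cutting a dendrogram is itself discontinuous. This supports the preference for single linkage expressed in \cite{DGM}.

These are worst-case results with unoptimized constants, and they do not predict performance on a given data set. In the experiments of \cite{DGM}, average linkage gives more stable dendrograms than complete linkage. Theorem~\ref{thm:upper}(b) shows that our exponential obstruction is absent from well-conditioned models. Theorem~\ref{thm:poly} asks for exact equality of the modules and is informative only when $n$ exceeds a power of $p$, and we do not claim that this power is optimal.

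Several cases remain open. Theorem~\ref{thm:poly} does not cover the robust-regression version of the slope heuristic, nor the edges estimated inside the modules. Theorem~\ref{thm:exp} concerns the sample covariance of variables with unit population variance. Dividing by the sample standard deviations breaks its exact cancellation, and we do not know whether an exponential lower bound holds for sample correlations, or for Ward's linkage.

\end{document}
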